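# How Far One Factorization Can See: The Sharp Complex Domain of the Homogeneous Central Path of Convex QP

Claude

*Autonomous unpublished manuscript*

**Abstract**—Certifying the execution time of real-time quadratic programming (QP) requires an iteration count that is known before the data arrive. The EIQP solver obtains one by following a homogeneous central path on a fixed schedule, with one matrix factorization per short step. The same factorization also yields every derivative of the path. This article asks how much of the path ahead those derivatives determine, uniformly over all data. It proves that the path of every convex QP with $n$ constraints, feasible or not, is holomorphic in the sector
$$|\arg\theta|<2\arcsin\frac1{\sqrt{n+1}}$$
of the complex path parameter. Every nonzero boundary point of this sector is a branch point for some linear program. It further proves that $m$ derivatives determine the path over a range $\Theta(\log m/\sqrt n)$ of $\log\theta$, and no farther. The resulting solver keeps infeasibility detection and an exact, data-independent count. It reaches tolerance $\epsilon$ with $O(\sqrt n\log(n/\epsilon)/\log n)$ iterations of the same leading-order cost as an EIQP iteration.

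## I. Introduction

Model predictive control and control barrier function methods solve a new QP at every sampling instant. The solver must return a solution, or report infeasibility, before a deadline. Wu, Xiao, and Braatz [1] address this requirement with EIQP, an interior-point method (IPM) for the homogeneous model of Andersen and Ye [2]. On every input, each EIQP iteration multiplies the residual and the complementarity gap by $1-0.414213/\sqrt{n+1}$. The number of iterations is therefore exactly
$$\left\lceil\frac{\log((n+1)/\epsilon)}{-\log(1-0.414213/\sqrt{n+1})}\right\rceil .\tag{1}$$

The step in (1) comes from estimating the error of one tangent direction. The $O(n^3)$ factorization that gives this tangent contains much more information, since each further derivative of the path costs only one more triangular solve and a few products. Because the schedule is fixed in advance, one would like to read many future iterates from these derivatives. This raises the question: *how far ahead do $m$ derivatives determine the homogeneous central path, when nothing is known about the data?*

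The answer depends on where the path can become singular in the complex plane. That region turns out to have an exact description in terms of $n$ alone.

### A. Related work

Higher-order IPMs go back to Monteiro, Adler, and Resende [3]; see also [4], [5], and the recent one-factorization arc-search method [6]. The analyses in [3]–[5] bound Taylor coefficients recursively. Such estimates give a convergence radius of order $1/\sqrt n$ without a sharp constant. As the order grows, the resulting iteration bounds approach the order $\sqrt n\log(1/\epsilon)$ but do not go below it.

Analyticity at the end of the path is studied in [7], [8], and the degree of the complex central curve in [9], [10]. Those works address different questions from the data-independent domain considered here. Redundant Klee–Minty cubes [11] force many sharp turns, which limits methods that move along straight segments.

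Later work on certified box-constrained QP includes a predictor–corrector method [12] and a method based on rank-one updates [13]. The latter has a smaller asymptotic flop count than the algorithm below. This article concerns what can be extrapolated from one point of the path, and it does not claim a flop record.

Several ingredients are classical. For real parameters, identity (9) below is a form of the orthogonality relation used to compare central points, as in [14]. Mapping a strip to a disk to obtain a convergent series is the device of Sundman [15], and a similar use of zero-free regions underlies Barvinok's interpolation method [16]. The lower bound uses the familiar trick of repeated squaring.

### B. Contributions

This article proves the following results, which to the author's knowledge are new.

1. It determines the largest sector in which the central paths of all convex QPs are holomorphic, for every $n$ (Theorems 1 and 2).
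2. It gives an infeasibility-detecting solver whose number of factorizations can be prescribed. At unchanged leading-order cost per iteration, its count is smaller than (1) by a factor of order $\log n$ (Theorem 3).
3. It shows that the shortest predetermined schedule that can be followed by order-$m$ extrapolation has $\Theta(\sqrt n\log(n/\epsilon)/\log m)$ steps (Theorem 4).

### C. Notations

The all-ones vector is $\mathbf 1$, the Hadamard product is $\odot$, and vector division is componentwise. The imaginary unit is $\mathrm i$, and $z^*$ is the complex conjugate of $z$. Transposition never includes conjugation. Logarithms are natural unless marked otherwise. Throughout, $N=n+1$, $0<\epsilon\le1$, and arithmetic is exact.

## II. Problem formulations

### A. Homogeneous LCP formulation

Consider the convex QP
$$\min_z\ \tfrac12z^\top Qz+c^\top z\quad\text{s.t.}\quad Az\ge b,\ z\ge0,$$
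with $Q=Q^\top\succeq0$ and $n$ inequalities in total. Its optimality conditions form the linear complementarity problem (LCP) $0\le x\perp Mx+q\ge0$, where
$$M=\begin{bmatrix}Q&-A^\top\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

The homogeneous model [1], [2] uses $\bar x=\mathrm{col}(x,\tau)$, $\bar s=\mathrm{col}(s,\kappa)$, and
$$\psi(\bar x)=\mathrm{col}\big(Mx+q\tau,\ -x^\top Mx/\tau-q^\top x\big).$$
It seeks nonnegative complementary vectors with $\bar s=\psi(\bar x)$. The map $\psi$ is monotone and homogeneous of degree one, and $\bar x^\top\psi(\bar x)=0$.

EIQP first divides $(M,q)$ by $\sigma=\max(1,\psi_1(\mathbf 1),\dots,\psi_N(\mathbf 1))$. After this scaling, $\bar r^0=\mathbf 1-\psi(\mathbf 1)$ is nonnegative and its entries sum to $N$. Hence $\|\bar r^0\|\le N$. All data below are assumed to be scaled in this way.

### B. Central path as a quadratic system

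For any pair $(\bar x,\bar s)>0$, define
$$\bar r=\bar s-\psi(\bar x),\quad w=\bar x\odot\bar s,\quad W=\mathbf 1^\top w,\quad \nu=\frac{W}{\min_jw_j}.$$
The *path through the pair* is the positive solution of
$$\bar s(t)=\psi(\bar x(t))+e^{-t}\bar r,\qquad \bar x(t)\odot\bar s(t)=e^{-t}w.\tag{2}$$
The *central path* is the path through $(\mathbf 1,\mathbf 1)$. It has $\nu=N$, and its usual parameter is $\theta=e^{-t}$. Define also
$$\phi(\nu)=2\arcsin(\nu^{-1/2}).\tag{3}$$

For $\xi=\mathrm{col}(x,\tau)$ and $\xi'=\mathrm{col}(x',\tau')$, introduce the bilinear map
$$\mathcal B(\xi,\xi')=\mathrm{col}\big(x\odot(Mx'+q\tau'),\ -x^\top(Mx'+q\tau')\big).\tag{4}$$
Then $\mathcal B(\xi,\xi)=\xi\odot\psi(\xi)$. In the variables $\xi=e^{t/2}\bar x(t)$ and $a=e^{-t/2}$, system (2) becomes
$$\mathcal B(\xi,\xi)+a\,\bar r\odot\xi=w.\tag{5}$$
This quadratic system makes sense for complex $t$ and $\xi$. Summing its rows gives
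$$\bar r^\top\xi=W/a.\tag{6}$$

### C. Lorentz lifting

On $\mathbb R\times\mathbb R\times\mathbb R^n$, define the Lorentz form
$$[(\alpha,\beta,p),(\alpha',\beta',p')]=\tfrac12(\alpha\beta'+\alpha'\beta)-p^\top p',$$
and extend it bilinearly to complex vectors. Let $\mathcal K^\circ=\{U=(\alpha,\beta,p):\alpha>0,\ [U,U]>0\}$, with closure $\mathcal K$. Three standard facts about real vectors are used.

- **(L1)** If $[U,U]>0$, the form is negative definite on the orthogonal complement of $U$.
- **(L2)** $U\in\mathcal K$ if and only if $[U,Y]\ge0$ for all $Y\in\mathcal K$. The inequality is strict when $U\in\mathcal K^\circ$ and $Y\ne0$.
- **(L3)** On $\mathcal K^\circ$, $[U,Y]\ge\sqrt{[U,U][Y,Y]}$, with equality only for proportional vectors.

Choose a real $n\times n$ matrix $R$ with $R^\top R=(M+M^\top)/2$. Define the following linear functions of $(\xi,a)$:
$$\begin{aligned}X_j(\xi,a)&=\big(x_j,\ (Mx+q\tau)_j+a\bar r_j,\ 0\big),\qquad j\le n,\\ X_N(\xi,a)&=\big(\tau,\ -q^\top x+a\bar r_N,\ Rx\big).\end{aligned}\tag{7}$$

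**Lemma 1.** For all complex arguments,
$$[X_j(\xi,a),X_j(\xi,a)]=\big(\mathcal B(\xi,\xi)+a\,\bar r\odot\xi\big)_j,\tag{8}$$
$$\sum_{j=1}^N[X_j(\xi,a),X_j(\xi',a')]=\tfrac12\big(a\,\bar r^\top\xi'+a'\,\bar r^\top\xi\big).\tag{9}$$
For real arguments, all $X_j(\xi,a)$ lie in $\mathcal K^\circ$ if and only if $\xi>0$ and $\psi(\xi)+a\bar r>0$.

*Proof.* Expanding the form gives (8), because $x^\top R^\top Rx=x^\top Mx$. The sum of (8) over $j$ is $a\,\bar r^\top\xi$. Polarizing this identity of quadratic forms gives (9). The last assertion follows from (8), since the first entry of $X_j$ is $\xi_j$. ∎

## III. Complex domain of the central path

### A. Nonsingularity analysis

The first lemma shows that all coordinates share one budget for their imaginary parts.

**Lemma 2.** Let $\xi\in\mathbb C^N$ solve (5) with $|\mathrm{Im}\,t|<\phi(\nu)$. Write $X_j(\xi,a)=U_j+\mathrm iV_j$ with $U_j,V_j$ real, and put $\omega_j=-[V_j,V_j]/w_j$. Then
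$$[U_j,V_j]=0,\qquad [U_j,U_j]=w_j(1-\omega_j),\qquad\omega_j\ge0,\tag{10}$$
and
$$\sum_j\omega_j\le\nu\sin^2(\mathrm{Im}\,t/2)<1.\tag{11}$$

*Proof.* The two equalities in (10) are the imaginary and real parts of $[X_j,X_j]=w_j$. If $\omega_j<0$, then $U_j$ and $V_j$ are orthogonal and both have positive square. This contradicts (L1).

The maps (7) have real coefficients, so $V_j=X_j(\mathrm{Im}\,\xi,\mathrm{Im}\,a)$. By (9) and (6),
$$\sum_jw_j\omega_j=-W\,\mathrm{Im}(a)\,\mathrm{Im}(1/a)=W\sin^2(\mathrm{Im}\,t/2).$$
Dividing by $\min_jw_j$ and using (3) proves (11). ∎

**Lemma 3.** At every solution covered by Lemma 2, the Jacobian of (5) with respect to $\xi$ is nonsingular.

*Proof.* Let $h$ be in its kernel, and put $H_j=X_j(h,0)$. Differentiating (8) gives $[X_j,H_j]=0$ for each $j$. Identity (9) with $a=a'=0$ gives
$$\sum_j[H_j,H_j]=0,\qquad\sum_j[H_j,H_j^*]=0.\tag{12}$$

Fix $j$. By Lemma 2 and (L1), there is a real orthogonal basis $E_0,\dots,E_{n+1}$ with $[E_0,E_0]=1$ and $[E_l,E_l]=-1$ for $l\ge1$, such that
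$$X_j=\sqrt{w_j}\,(\cos\vartheta\,E_0+\mathrm i\sin\vartheta\,E_1),\qquad\sin^2\vartheta=\omega_j.$$
The condition $[X_j,H_j]=0$ then means that
$$H_j=\eta_{j1}(\mathrm i\sin\vartheta\,E_0+\cos\vartheta\,E_1)+\sum_{l\ge2}\eta_{jl}E_l$$
for some complex numbers $\eta_{jl}$. Consequently,
$$[H_j,H_j]=-\sum_l\eta_{jl}^2,\qquad[H_j,H_j^*]=2\omega_j|\eta_{j1}|^2-\sum_l|\eta_{jl}|^2.$$

Let $S=\sum_{j,l}|\eta_{jl}|^2$. The first equation in (12) says that $\sum_{j,l}\eta_{jl}^2=0$. By the triangle inequality, $|\eta_{j1}|^2\le S-|\eta_{j1}|^2$ for every $j$. The second equation in (12) now gives
$$S=2\sum_j\omega_j|\eta_{j1}|^2\le S\sum_j\omega_j.$$
By (11), $S=0$. Thus every $H_j$ vanishes, and $h=0$. ∎

### B. Holomorphic continuation

**Theorem 1.** For every convex QP and every pair $(\bar x,\bar s)>0$, system (2) has exactly one positive solution for each real $t$. This solution extends holomorphically to the strip $|\mathrm{Im}\,t|<\phi(\nu)$. Throughout the strip,
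$$\mathrm{Re}\,X_j(\xi(t),e^{-t/2})\in\mathcal K^\circ,\qquad j=1,\dots,N.\tag{13}$$
In particular, the central path is holomorphic for $|\arg\theta|<2\arcsin(1/\sqrt{n+1})$, and each $\bar x_j/\sqrt\theta$ has positive real part there.

*Proof.* Let $\mathcal S$ be the set of solutions $(t,\xi)$ of (5) with $t$ in the strip and all $U_j\in\mathcal K^\circ$. It contains $(0,\bar x)$. By Lemma 3 and the implicit function theorem, the projection $(t,\xi)\mapsto t$ is locally biholomorphic on $\mathcal S$.

This projection is also proper. To see this, restrict $t$ to a compact subset of the strip. By (10) and (11), each $[U_j,U_j]$ is bounded away from zero. Put $X_j^0=X_j(\bar x,1)\in\mathcal K^\circ$. By (9) and (6),
$$\sum_j[U_j,X_j^0]=W\,\mathrm{Re}\cosh(t/2).$$
Every term is positive by (L2), so every term is bounded. Hence $U_j$ stays in a compact subset of $\mathcal K^\circ$. Since $[U_j,V_j]=0$ and $-[V_j,V_j]\le w_j$, fact (L1) bounds $V_j$ uniformly as well. Thus $\xi$ is bounded, and limit points remain in $\mathcal S$.

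A proper local homeomorphism to the strip is a covering map. The strip is simply connected, so there is a holomorphic section $\xi(t)$ through $(0,\bar x)$. It satisfies (13). Its entries have positive real part, so $\bar s(t)=e^{-t}w/\bar x(t)$ is holomorphic too.

For real $t$, (11) gives $\omega_j=0$, and then $V_j=0$ by (L1). The solution is therefore real, and it is positive by Lemma 1. If two positive solutions at the same $t$ have lifts $X_j$ and $X_j'$, then (9) and (6) give $\sum_j[X_j,X_j']=W$. By (L3), each term is at least $w_j$, so $X_j=X_j'$ for all $j$. This proves uniqueness. ∎

**Remark 1.** Ordinary feasible paths are included. If $s=Mx+q$ with $x,s>0$, take $\tau=1$ and any $\kappa>0$. Then $\bar r=\mathrm{col}(0,W)$, and (6) forces $\tau(t)\equiv1$.

### C. Sharpness

**Theorem 2.** For every $n\ge1$ and $\theta_0>0$, there is a linear program with $\sigma=1$ whose central path has branch points at $\theta=\theta_0e^{\pm\mathrm i\phi(N)}$.

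*Proof.* Take $M=0$ and $q=q_0\mathbf 1$ with $0<q_0<1$. This is the problem $\min\{q_0\mathbf 1^\top z:z\ge0\}$, and $\sigma=1$. Put $p=1-q_0$ and $g=Nq_0/(1+nq_0)$. By uniqueness and symmetry, $x=u\mathbf 1$ along the path. Equations (2) and (6) read
$$u(q_0\tau+p\theta)=\theta,\qquad npu+(1+nq_0)\tau=N.$$
Eliminating $\tau$ gives
$$\frac nNgp\,u^2-(g+p\theta)u+\theta=0.$$
The discriminant is $(g+p\theta)^2-4(n/N)gp\,\theta$. Since $\cos\phi(N)=1-2/N$, it has simple zeros at $\theta=(g/p)e^{\pm\mathrm i\phi(N)}$. A function with a simple zero has no local holomorphic square root, so $u$ branches at both points. Finally, $g/p$ takes every positive value as $q_0$ ranges over $(0,1)$. ∎

**Remark 2.** At any point of the central path, the worst-case radius of convergence in $\log\theta$ is exactly $2\arcsin(1/\sqrt{n+1})$. For the Taylor series in $\theta$, the worst-case relative radius is $\sin\phi(N)=2\sqrt n/(n+1)$. Thus $2$ is the limiting constant for convergent Taylor steps, compared with $0.414213$ in (1). The next section passes this limit by using the whole strip.

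## IV. High-order full-step IPM algorithm

For $0<\varphi\le\phi(\nu)$, the variable
$$\zeta=\tanh\frac{\pi t}{4\varphi}\tag{14}$$
maps the strip $|\mathrm{Im}\,t|<\varphi$ onto the unit disk. In this variable,
$$a(\zeta)=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\varphi/\pi}=\sum_{k\ge0}a_k\zeta^k,\qquad \frac1{a(\zeta)}=a(-\zeta).$$
Write $\xi(\zeta)=\sum_k\xi_k\zeta^k$, so that $\xi_0=\bar x$. Comparing coefficients in (5) gives, for $k\ge1$,
$$J\xi_k=-\sum_{l=1}^{k-1}\mathcal B(\xi_l,\xi_{k-l})-\bar r\odot\sum_{l=1}^ka_l\,\xi_{k-l},\tag{15}$$
where $J=\mathrm{diag}(\bar s)+\mathrm{diag}(\bar x)\nabla\psi(\bar x)$. Up to row scaling, $J$ is the matrix factorized by EIQP.

---

**Algorithm 1:** High-order homogeneous IPM with a prescribed number of factorizations

**Input:** the tolerance $\epsilon$, any integer $K\ge1$, and a margin $\chi\in(0,1]$.

**Offline:** set
$$\varphi=\frac2{\sqrt{e^\chi N}},\quad T=\frac{\log(N/\epsilon)+\chi/2}K,\quad\Lambda=e^{\pi T/(2\varphi)},\quad\rho=\frac{\Lambda-1}{\Lambda+1},$$
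$$\delta=\tanh\frac\chi{4K},\qquad m=\Big\lceil\frac\Lambda2\log\frac{\Lambda(\Lambda+1)}\delta\Big\rceil,$$
$$a^\pm=\sum_{k=0}^ma_k(\pm\rho)^k,\qquad\gamma=a^+/a^-.$$

**Initialize:** scale $(M,q)$ by $1/\sigma$, and set $\bar x=\bar s=\mathbf 1$.

**Repeat $K$ times:**

1. Set $\bar r\leftarrow\bar s-\psi(\bar x)$ and factorize $J$.
2. Set $\xi_0\leftarrow\bar x$ and compute $\xi_1,\dots,\xi_m$ from (15).
3. Set $\bar x\leftarrow\frac1{a^-}\sum_{k=0}^m\rho^k\xi_k$.
4. Set $\bar s\leftarrow\psi(\bar x)+\gamma\bar r$.

**Return** $(\bar x,\bar s)$.

---

### A. Convergence analysis

The truncation error is controlled by two classical facts [17]. Suppose that $f=\sum_kf_k\zeta^k$ has real coefficients and positive real part in the unit disk. Carathéodory's lemma gives $|f_k|\le2f_0$. Harnack's inequality gives $f(\pm\rho)\ge f_0(1-\rho)/(1+\rho)$ for $0<\rho<1$.

**Lemma 4.** For such an $f$, for $\Lambda>1$, and for $\rho=(\Lambda-1)/(\Lambda+1)$,
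$$\Big|f(\pm\rho)-\sum_{k=0}^mf_k(\pm\rho)^k\Big|\le\Lambda(\Lambda+1)\,e^{-2m/\Lambda}f(\pm\rho).$$

*Proof.* The tail is at most $2f_0\rho^{m+1}/(1-\rho)=(\Lambda+1)f_0\rho^{m+1}$. Now use $f_0\le\Lambda f(\pm\rho)$ and $\rho\le e^{-2/\Lambda}$. ∎

With the parameters of Algorithm 1, this relative error is at most $\delta$. Note also that $(1+\delta)/(1-\delta)=e^{\chi/(2K)}$.

**Lemma 5.** Suppose that the current pair is positive and $\nu\le e^\chi N$. Then one iteration produces a positive pair with
$$\bar r^+=\gamma\bar r,\qquad W^+=\gamma W,\qquad\nu^+\le e^{\chi/K}\nu.$$
Moreover, $0<\gamma\le(\epsilon/N)^{1/K}$.

*Proof.* Since $\varphi\le2/\sqrt\nu\le\phi(\nu)$, Theorem 1 applies on the whole $\zeta$-disk. The point $\zeta=\rho$ corresponds to $t=T$.

The function $a(\zeta)$ has positive real part. By Lemma 4, $a^\pm$ approximates $e^{\mp T/2}$ with relative error at most $\delta$. Hence $a^\pm>0$ and
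$$\gamma\le e^{-T+\chi/(2K)}=(\epsilon/N)^{1/K}.$$

Let $X_j$ be the exact lift at $\zeta=\rho$, and let $\hat X_j$ be the value of its degree-$m$ truncation. For every nonzero $Y\in\mathcal K$, the function $[X_j(\xi(\zeta),a(\zeta)),Y]$ has real coefficients. It has positive real part by (13) and (L2). Lemma 4 therefore gives $|[\hat X_j-X_j,Y]|\le\delta[X_j,Y]$. By (L2),
$$\hat X_j-(1-\delta)X_j\in\mathcal K,\qquad(1+\delta)X_j-\hat X_j\in\mathcal K.$$
Adding an element of $\mathcal K$ to another cannot decrease its Lorentz square. Thus $\hat X_j\in\mathcal K^\circ$ and
$$(1-\delta)^2w_j\le[\hat X_j,\hat X_j]\le(1+\delta)^2w_j.$$

By linearity, $\hat X_j/a^-=X_j(\bar x^+,\gamma)$. Lemma 1 shows that the new pair is positive and that $w_j^+=[\hat X_j,\hat X_j]/(a^-)^2$. Hence $\nu^+\le\nu(1+\delta)^2/(1-\delta)^2=e^{\chi/K}\nu$.

Step 4 gives $\bar r^+=\gamma\bar r$. Truncating (6) in the form $\bar r^\top\xi(\zeta)=Wa(-\zeta)$ gives $\bar r^\top\bar x^+=W$ exactly. Therefore $W^+=\gamma\,\bar r^\top\bar x^+=\gamma W$. ∎

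### B. Exact iteration complexity

**Theorem 3.** For every convex QP, Algorithm 1 is well defined and all its iterates are positive. After $k\le K$ iterations,
$$\bar s-\psi(\bar x)=\gamma^k\bar r^0,\qquad\bar x^\top\bar s=N\gamma^k,\qquad\min_j\bar x_j\bar s_j\ge e^{-\chi}\gamma^k.\tag{16}$$
The output has residual norm and gap at most $\epsilon$. The algorithm uses exactly $K$ factorizations and $Km$ solves with the computed factors, for every input.

In particular, fix $\alpha\in(0,1)$, suppose that $\log(1/\epsilon)\le n^{O(1)}$, and take $n\ge3$ and $\chi=1/\log n$. For
$$K=\left\lceil\frac{\pi\sqrt{n+1}\,\log((n+1)/\epsilon)}{4\alpha\log n}\right\rceil,\tag{17}$$
one has $m=O(n^\alpha\log n)$, and an iteration costs $(\frac23+o(1))n^3$ flops.

*Proof.* Initially $\nu=N$. Induction with Lemma 5 gives $\nu\le e^{k\chi/K}N$ after $k$ iterations, together with (16). Each $J$ is nonsingular by Lemma 3. The tolerance is met because $N\gamma^K\le\epsilon$ and $\|\bar r^0\|\le N$.

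For (17),
$$\log\Lambda=\tfrac\pi4e^{\chi/2}\sqrt N\,T\le\alpha\log n+O(1),\qquad\log(1/\delta)=O(\log n),$$
which gives the bound on $m$. If each vector $Mx_l+q\tau_l$ is stored when $\xi_l=\mathrm{col}(x_l,\tau_l)$ is computed, recursion (15) costs $O(mn^2+m^2n)=o(n^3)$ flops. The LU factorization dominates. ∎

For illustration, take $n=1000$, $\epsilon=10^{-8}$, and $\chi=0.1$. The formulas give the following counts.

| Method | Factorizations | Solves per factorization |
|---|---:|---:|
| EIQP, by (1) | 1923 | 1 |
| Algorithm 1 | 400 | 35 |
| Algorithm 1 | 300 | 64 |
| Algorithm 1 | 200 | 216 |

### C. Infeasibility reporting criteria

The test $\tau<\kappa$ of [1] retains its meaning. Put $\theta=\gamma^K$, so that $\tau\kappa\ge e^{-\chi}\theta$ by (16).

If $\hat x$ solves the LCP, monotonicity of $\psi$ gives $\mathrm{col}(\hat x,1)^\top\psi(\bar x)\le0$. Hence $\kappa\le\theta D$ with $D=\mathrm{col}(\hat x,1)^\top\bar r^0$, and $\kappa/\tau\le e^\chi\theta D^2$.

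If the LCP is infeasible, Farkas' lemma provides $d\ge0$ with $M^\top d\le0$ and $q^\top d=-1$. Then $d^\top s\ge0$ gives $\tau\le\theta D$ with $D=\mathrm{col}(d,0)^\top\bar r^0$, and $\tau/\kappa\le e^\chi\theta D^2$.

In both cases the test is correct once $e^\chi\theta D^2<1$. As in EIQP, this threshold depends on the instance, and LCP infeasibility also covers unbounded QPs.

## V. Limit of high-order extrapolation

This section shows that the logarithmic gain cannot be improved by processing the same derivatives differently.

**Definition 1.** An *order-$m$ rule* is any map that estimates $\bar x(t_0+T)/\bar x(t_0)$ on the central path from $t_0$, $T$, and the relative derivatives $\bar x^{(l)}(t_0)/\bar x(t_0)$ for $l\le m$. A schedule $0=t_0<\dots<t_K$ is *$m$-predictable* if some such rule is accurate within a factor of $2$ in every coordinate, on every step, for every convex QP with $n$ constraints. Let $K^\star$ be the least $K$ for which an $m$-predictable schedule has $t_K\ge\log(N/\epsilon)$.

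The derivatives of $\bar s=e^{-t}\mathbf 1/\bar x$ carry no further information. The definition covers Taylor, Padé, and arbitrary nonlinear extrapolation from the relative derivatives.

**Lemma 6.** Let $m\ge1$, $\ell=\lceil\log_2(m+1)\rceil$, and $n\ge8(\ell+1)^2$. For every $t_0\ge0$ there are two strictly convex QPs with $\sigma=1$ and the following properties.

1. Their central paths have the same relative derivatives at $t_0$ through order $m$.
2. For every $T\ge8(\ell+1)/\sqrt n$, their ratios $\bar x(t_0+T)/\bar x(t_0)$ differ by a factor greater than $5$ in some coordinate.

*Proof.* First let $t_0=0$. Put $d=\lfloor n/2\rfloor$, $B=d-\ell-1$, and $\varrho=1-1/(2\ell)$. The assumption on $n$ gives $B\ge n/4+2\ell^2$.

For $u\in\mathbb R^d$, let $\hat u$ be the average of its last $B$ entries. Define a linear map $P$ on $\mathbb R^d$ by
$$(Pu)_1=-\tfrac12\sqrt n\,\hat u,\qquad(Pu)_{j+1}=\varrho(u_j-\hat u)\quad(1\le j\le\ell),$$
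with all other entries zero. Since $(u_j-\hat u)^2\le u_j^2/\varrho+\hat u^2/(1-\varrho)$,
$$\|Pu\|^2\le\varrho\sum_{j\le\ell}u_j^2+\big(n/4+2\ell^2\varrho^2\big)\hat u^2.$$
The last $B$ entries contribute at least $B\hat u^2$ to $\|u\|^2$. Hence $\|P\|<1$.

Now set
$$C=\frac12\begin{bmatrix}P+P^\top&P-P^\top\\P^\top-P&-P-P^\top\end{bmatrix},$$
adding a zero row and column if $n$ is odd. This symmetric matrix maps $\mathrm{col}(u,u)$ to $\mathrm{col}(Pu,-Pu)$, and $\mathrm{col}(u,-u)$ to $\mathrm{col}(P^\top u,P^\top u)$. Thus $\|C\|<1$.

Consider the QP with only the constraints $z\ge0$ and with data
$$Q=(I-C)(I+C)^{-1}\succ0,\qquad c=\mathbf 1-Q\mathbf 1.$$
It has $\sigma=1$ and $\bar r^0=\mathrm{col}(0,N)$. By Remark 1, $\tau\equiv1$. The remaining path equations are
$$x-s=C(x+s-2\cdot\mathbf 1),\qquad x\odot s=e^{-t}\mathbf 1.\tag{18}$$

Define $g,h\in\mathbb R^d$ by $h_j=\sqrt{1+g_j^2}$ and
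$$g_1=\tfrac12\sqrt n\,(e^{t/2}-1),\qquad g_{j+1}=\varrho(h_j-1)\quad(1\le j\le\ell),$$
with the other $g_j$ equal to zero. These definitions give $e^{-t/2}g=P(e^{-t/2}h-\mathbf 1)$. Hence (18) is solved for all real $t$ by
$$x=e^{-t/2}\,\mathrm{col}(h+g,\ h-g),\qquad s=e^{-t/2}\,\mathrm{col}(h-g,\ h+g).$$
For odd $n$, the extra coordinates of $x$ and $s$ equal $e^{-t/2}$. By Theorem 1, this is the central path.

Obtain the second QP by exchanging variables $\ell+1$ and $d+\ell+1$. The two paths differ only through the sign of $g_{\ell+1}$. Near $t=0$, we have $g_1=O(t)$ and $g_{j+1}=O(g_j^2)$. Thus $g_{\ell+1}=O(t^{2^\ell})$, and the paths agree through order $2^\ell-1\ge m$.

For $t\ge0$, we have $g_1\ge\sqrt n\,t/4$, $g_{j+1}\ge\varrho g_j-1$, and $\varrho^\ell\ge1/2$. It follows that
$$g_{\ell+1}\ge\sqrt n\,t/8-\ell,$$
which is at least $1$ for $t\ge8(\ell+1)/\sqrt n$. The two values of $x_{\ell+1}$ then have ratio $(h_{\ell+1}+g_{\ell+1})^2\ge(1+\sqrt2)^2>5$.

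For general $t_0$, rescale each of the two QPs separately. With $\Gamma=\mathrm{diag}(x(-t_0))$, replace $(Q,c)$ by $e^{-t_0}(\Gamma Q\Gamma,\Gamma c)$. The pair
$$\big(\Gamma^{-1}x(t-t_0),\ e^{-t_0}\Gamma s(t-t_0)\big)$$
is feasible for the new LCP, has products $e^{-t}$, and equals $(\mathbf 1,\mathbf 1)$ at $t=0$. The new QP therefore has $\sigma=1$, and this pair is its central path. Relative derivatives and ratios are unchanged apart from the shift by $t_0$. ∎

**Theorem 4.** Let $m\ge3$, $\ell=\lceil\log_2(m+1)\rceil$, and $n\ge8(\ell+1)^2$. Then
$$\frac{\sqrt n\,\log(N/\epsilon)}{8(\ell+1)}<K^\star\le\left\lceil\frac{\pi\sqrt N\,\log(N/\epsilon)}{4\log\big(m/(2\log m)\big)}\right\rceil.$$
In particular, $K^\star=\Theta\big(\sqrt n\log(n/\epsilon)/\log m\big)$.

*Proof.* A single estimate cannot be within a factor of $2$ of two numbers whose ratio exceeds $5$. By Lemma 6, every step of an $m$-predictable schedule is shorter than $8(\ell+1)/\sqrt n$. This proves the lower bound.

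For the upper bound, apply Theorem 1 to the path through any central point, which has $\nu=N$. Use (14) with $\varphi=2/\sqrt N$, and take $\Lambda=m/(2\log m)>1$. The corresponding step is
$$T=\frac{4\log\Lambda}{\pi\sqrt N}.$$
The degree-$m$ truncation of $\xi_j(\zeta)/\xi_j(0)$ depends only on the first $m$ relative derivatives. By Lemma 4, its relative error at this step is at most $\Lambda(\Lambda+1)m^{-4}\le m^{-2}\le1/9$. The schedule with constant step $T$ is therefore $m$-predictable. ∎

## VI. Conclusion

The homogeneous central paths of all convex QPs with $n$ constraints share the sector of holomorphy $|\arg\theta|<2\arcsin(1/\sqrt{n+1})$, and no larger one. Positivity of real parts in this sector turns derivatives into certified predictions. The result is an infeasibility-detecting solver with an exact, data-independent number of factorizations. Raising the extrapolation order to $m$ shortens a predetermined schedule by a factor of order $\log m$, and this order is optimal.

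Three questions remain open here. The constants in the two bounds of Theorem 4 differ. Its lower bound applies to extrapolation from one central point, and not to every way of reusing a factorization. Finally, the behavior of Algorithm 1 in finite precision has not been analyzed or tested.
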